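\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SL}{\mathcal S_L}
\newcommand{\SU}{\mathcal S_U}
\newcommand{\KL}{\mathcal K_L}
\newcommand{\KU}{\mathcal K_U}
\newcommand{\w}{\mathbf w}
\newcommand{\X}{\mathbf X}
\newcommand{\e}{\mathbf e}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Lrob}{\mathcal L^{\mathrm{rob}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Adversarial Distillation Dichotomy:\\
One Gradient Budget Suffices}
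\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust teacher can produce a non-robust student. Lee and Chung (2026) explained this with two dichotomy theorems for a two-layer cubic network: confident labels on samples that the student cannot represent lead to noise memorization, while uncertain labels do not. In this paper, we give a short, self-contained proof of both theorems. Telescoping the reciprocal of one signal weight bounds the total gradient of the learnable samples over the whole run. This single budget replaces the division of training into phases, and it applies to hard and soft labels at once. At test time, we observe that the adversary is strong enough to overwrite the noise of a fresh sample, so that the analysis becomes deterministic after one Gaussian tail bound. The argument also gives more. The lower bound on the robust test error rises from $1/2-o(1)$ to $1-o(1)$, and the unlearnable samples need not be sparse.
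\end{abstract}

\section{Introduction}

Adversarial training (AT) fits a network to worst-case perturbations of its training data \citep{madry}, and its robust test accuracy often deteriorates late in training \citep{rice}. Adversarial distillation (AD) replaces the hard labels by the predictions of a robust teacher \citep{goldblum}. Whether this helps depends strongly on the teacher.

\citet{leechung} traced this dependence to \emph{unlearnable} samples, whose robust feature the student cannot represent. In their model, AT generalizes robustly when there are no such samples and fails when there are a few. AD succeeds when the teacher is uncertain on them and fails when it is confident. These two dichotomies, their Theorems 4.7 and 4.8, are the main theoretical result of that paper.

The proof, however, is long. After a concentration step, it passes through eighteen lemmas, two induction hypotheses and four case theorems. It estimates two hitting times by the tensor power method, and controls the noise separately before and after the first. It then transfers these estimates from AT to AD, and bounds the test error with generalized Bernstein--Orlicz norms.

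In this paper, we prove both theorems without these tools. Seven short lemmas follow the concentration step, and the only outside results are the Gaussian and chi-square tail bounds. We make three contributions.

\begin{itemize}
\item First, we bound the total gradient of the learnable samples by a \emph{budget} that does not grow with the training time. Noise stability, signal learning and noise memorization all follow from it, for AT and AD together (Appendix~\ref{app:dyn}).
\item Second, we determine the robust test error by letting the adversary overwrite the test noise (Appendix~\ref{app:dich}).
\item Finally, the resulting theorems are stronger than the original ones. Failure means robust error $1-o(1)$, and it occurs for any positive number of unlearnable samples, from a single one to a constant fraction of the data (Section~\ref{sec:results}).
\end{itemize}

\section{Related Work}

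\textbf{Robust Overfitting and Adversarial Distillation.}
The model and the theorems are due to \citet{leechung}, whose proof is the only earlier one we know. They build on the analysis of AT by \citet{lili-a}. We keep several of their ingredients: the concentration event, the use of a saturated loss to cap the weights, the comparability of the gradients of learnable samples, and memorized noise as the direction of attack. They also sum the learnable gradients, but only after the signal has been learned, and by telescoping the signal weight itself. An attack that cancels part of the input and writes something else in its place appears in \citet{lili-b}, where it acts on non-robust features. Ours acts on the Gaussian noise.

\textbf{Feature Learning with Polynomial Activations.}
Cubic networks on patch data were analyzed by \citet{jelassi}, using tensor power lemmas in the style of \citet{allenzhu}. Expanding the weights along the training noise is the signal-noise decomposition of \citet{cao}. Our coordinates $h$ are a variant of it, close to the shifted coefficients of \citet{leechung}. Bounds on the ratio between the losses of different samples were used by \citet{chatterji}.

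\textbf{Quadratic Recursions.}
Passing to reciprocals in a quadratic recursion is classical. It gives the $O(1/t)$ rate of gradient descent \citep{nesterov}, and it is closely related to the discrete Bihari--LaSalle inequality used by \citet{benarous}. We use it to bound the sum of the unknown coefficients of the recursion, which here are the loss gradients.

\section{Theoretical Analysis}

\subsection{Problem Setup}

We restate the model of \citet{leechung}. Let $\ell(x)=\log(1+e^{-x})$ and $\psi(x)=-\ell'(x)=1/(1+e^{x})$.

\begin{definition}[Data]
A sample has a uniform label $y\in\{\pm1\}$ and $P$ patches in $\mathbb R^d$. One patch, at a uniform position, carries the signal. It equals $\alpha y\e_1$ in a \emph{learnable} sample and $\alpha y\e_d$ in an \emph{unlearnable} one. The others are independent noise patches with law $\mathcal N(0,\sigma_n^2(\mathbf I-\e_1\e_1^\top-\e_d\e_d^\top))$. The training samples $(\X_i,y_i)$, $i\in[N]$, are independent, and their types follow a fixed partition $[N]=\SL\cup\SU$ with $\SL\ne\emptyset$.

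We index the training noise patches by $k\in\KL\cup\KU$, according to the type of the sample $i(k)$ that contains them. We write $\bxi_k$ for patch $k$ multiplied by $y_{i(k)}$.
\end{definition}

\begin{definition}[Student]
With $\phi(x)=\max\{0,x\}^3$, the student computes
\[
f_{\mathbf W}(\X)=\sum_{r=1}^m\sum_{p=1}^P\bigl[\phi(\ip{\w_r}{\mathbf x_p})-\phi(-\ip{\w_r}{\mathbf x_p})\bigr]=\sum_{r,p}\ip{\w_r}{\mathbf x_p}^3 .
\]
The last coordinate of every filter is frozen at $0$. The other coordinates start as independent $\mathcal N(0,\sigma_0^2)$ variables.
\end{definition}

\begin{definition}[Teachers]
A teacher $f_{\mathrm T}$ satisfies $y_if_{\mathrm T}(\X_i)\ge\Gamma$ on $\SL$. On $\SU$, a \emph{Good Teacher} has $f_{\mathrm T}(\X_i)=0$, and a \emph{Bad Teacher} has $y_if_{\mathrm T}(\X_i)\ge\Gamma$.
\end{definition}

\begin{definition}[Training]
The training adversary moves the signal patch of $\X_i$ along its own direction, by at most $\epsilon$, so as to minimize the student's margin. Call the result $\tilde\X_i$ and put $M_i=y_if_{\mathbf W}(\tilde\X_i)$. The student takes $T$ gradient steps of size $\eta$ on
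\[
\frac1N\sum_{i=1}^N\bigl[(1-q_i)\ell(M_i)+q_i\ell(-M_i)\bigr],
\qquad
q_i=\begin{cases}0&\text{for AT},\\ \psi(y_if_{\mathrm T}(\X_i))&\text{for AD}.\end{cases}
\]
Each $\tilde\X_i$ is recomputed before a step and held fixed during it. We call sample $i$ \emph{confident} if $q_i\le e^{-\Gamma}$. Every sample is confident except the unlearnable ones under a Good Teacher, which have $q_i=1/2$.
\end{definition}

For a failure probability $\delta\in(0,1)$, set
\[
s=\sigma_n\sqrt d,\quad L=\log\frac{TNmP}{\delta},\quad \Lambda=\log\frac{16NmP}{\delta},\quad
T_*=\frac{N}{\eta\sigma_0s^3},\quad T_{\max}=\frac{N}{1000\,\eta mP\sigma_0^4s^6\Lambda^2}.
\]

\begin{condition}\label{cond}
For a sufficiently large universal constant $C$:
\begin{enumerate}[label=(C\arabic*),itemsep=1pt,leftmargin=3.5em]
\item $T\ge CT_*$;
\item $d\ge Cm^2P^2N^2L^4$;
\item $\alpha\ge CsL/|\SL|^{1/3}$;
\item $\sigma_0\le \min\{(mP)^{-2/3}s^{-1},\,m^{-2/3}\alpha^{-1}\}/(C(L+\log d))$;
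\item $\eta\le\min\{s^{-2},\alpha^{-2}\}/(CL)$;
\item $C\sigma_nm\sqrt P\log(TdNP/\delta)\le\epsilon\le C^{-1}\min\{\alpha,(m\sigma_0d)^{-1}\}$;
\item $C\log(NP/\delta)\le m\le C\log^Cd$ and $2\le P\le C$;
\item $\Gamma\ge Cd$.
\end{enumerate}
\end{condition}

\begin{remark}
These are the assumptions of \citet[Condition D.5]{leechung} with three requirements deleted. One term is removed from each of the minima in (C4) and (C5). We also drop their sparse regime, in which $C\le|\SU|\le C^{-1}\log d$ and $N\ge CmP(L+\log d)$. The horizon $T_{\max}$ is exactly theirs.
\end{remark}

\subsection{Main Theoretical Results}\label{sec:results}

For a fresh learnable sample $(\X,y)$, the robust test error is
\[
\Lrob=\Pr\Bigl[\min_{\|\Delta\|_\infty\le\epsilon}yf_{\mathbf W^{(T)}}(\X+\Delta)<0\Bigr].
\]
Training ends in one of two ways. Either the noise responses stay at their initial scale and the student is robust,
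\begin{equation}\label{eq:good}
\max_{r,k}|\ip{\w_r^{(T)}}{\bxi_k}|\le4\sigma_0\sigma_n\sqrt{d\Lambda}
\qquad\text{and}\qquad \Lrob\le d^{-\log d},
\end{equation}
or the noise of an unlearnable sample is memorized and robustness is lost,
\begin{equation}\label{eq:bad}
\max_{r,\;k\in\KU}\ip{\w_r^{(T)}}{\bxi_k}\ge\tfrac12(mP)^{-1/3}
\qquad\text{and}\qquad \Lrob\ge1-d^{-\log d}.
\end{equation}
The following results assume Condition~\ref{cond}. They hold on the event $\mathcal E$ of Lemma~\ref{lem:event}, which has probability at least $1-\delta$.

\begin{theorem}[Dichotomy of AT]\label{thm:at}
A student trained by AT satisfies $\max_rw^{(T)}_{r,1}\ge\alpha^{-1}m^{-1/3}$. Moreover:
\begin{enumerate}
\item \textbf{Learnable-only:} if $\SU=\emptyset$, then \eqref{eq:good} holds.
\item \textbf{With unlearnable samples:} if $\SU\neq\emptyset$, then \eqref{eq:bad} holds.
\end{enumerate}
\end{theorem}

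\begin{theorem}[Dichotomy of AD]\label{thm:ad}
Let the student be trained by AD, with $T\le T_{\max}$ if the teacher is Good. Then $\max_rw^{(T)}_{r,1}\ge\alpha^{-1}m^{-1/3}$. Moreover:
\begin{enumerate}
\item \textbf{Good Teacher:} \eqref{eq:good} holds.
\item \textbf{Bad Teacher:} if $\SU\ne\emptyset$, then \eqref{eq:bad} holds.
\end{enumerate}
\end{theorem}

By (C7), $mP$ is polylogarithmic in $d$, so these statements contain Theorems 4.7 and 4.8 of \citet{leechung}. The versions in their appendix add that the loss against the training adversary vanishes. We recover this as well.

\begin{proposition}[Training Loss]\label{prop:train}
In all four cases, for large $d$,
\[
\frac1N\sum_i\ell(M_i^{(T)})=O\bigl(L^{-3}+|\SU|/N\bigr).
\]
This tends to $0$ as $d\to\infty$, both when $\SU=\emptyset$ and in the sparse regime.
\end{proposition}

\subsection{Proof Sketch: Learning Dynamics}

The full proof is in Appendices~\ref{app:prelim}--\ref{app:dich}. It rests on one elementary inequality.

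\begin{lemma}[Reciprocal Telescoping]\label{lem:recip}
Let $x_0>0$, and suppose that $x_{t+1}\ge x_t+c_tx_t^2$ with $c_t\ge0$ and $c_tx_t\le1$ for $0\le t<n$. Then $\sum_{t<n}c_t\le2/x_0$.
\end{lemma}
\begin{proof}
Sum the inequalities $1/x_t-1/x_{t+1}\ge c_t/(1+c_tx_t)\ge c_t/2$.
\end{proof}

\paragraph{The Gradient Budget.}
Each signal weight obeys such a recursion, with $c_t$ comparable to a fixed multiple of the mean gradient of the learnable samples. Their total gradient is therefore much smaller than $T_*$, however long training lasts. Up to a logarithm, $T_*$ is the total gradient needed to move a noise response away from its initial scale.

\paragraph{Noise Stability and Signal Learning.}
The noise thus stays small whenever every sample has gradient at most a constant times the learnable mean, or a negligible gradient. This covers learnable-only data and the Good Teacher. It also covers any run in which the signal is never learned. Such a run would spend a constant amount of the budget at every step, so it cannot last $T$ steps.

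\paragraph{Noise Memorization.}
If confident unlearnable samples are never memorized, their gradients stay of constant order. Lemma~\ref{lem:recip}, applied to their largest noise coordinate, then gives $T=O(T_*)$, contrary to (C1).

\paragraph{Robust Test Error.}
By (C6), the noise of almost every test sample has all entries below $\epsilon/2$. The adversary can erase it and write a magnified copy of a memorized sample's noise in its place. If the noise responses have stayed small, H\"older's inequality shows that no perturbation changes the prediction.

\section{Conclusion}

Both dichotomies of \citet{leechung} follow from one fact: learning a shared feature uses only a bounded amount of gradient, too little to memorize noise. Confident labels on unlearnable samples supply more, and a single such sample drives the robust error to one. Like the original theorem, ours covers the Good Teacher up to time $T_{\max}$. We do not address longer horizons.

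\appendix

\section{Proof Preliminaries}\label{app:prelim}

\subsection{Notation and Scales}

We write $x\lesssim y$ if $x\le Ky$ for an absolute constant $K$ that does not depend on $C$, and $x\asymp y$ if also $y\lesssim x$. We write $x\ll y$ if $x/y$ is bounded by a function of $C$ alone that tends to $0$ as $C\to\infty$. Set
\[
\lambda=\frac{\eta s^2}{N},\qquad \beta=\sigma_0s\sqrt\Lambda,\qquad \theta=(mP)^{-1/3},\qquad R=4L^{1/3},\qquad \mu=6NP\sqrt{\Lambda/d}.
\]
In order, these are the step size of a noise response, its initial scale, the memorization threshold, a ceiling for all coordinates, and the interference between patches. In this notation $T_*=1/(\lambda\sigma_0s)$ and $T_{\max}=1/(1000\lambda mP\beta^4)$.

Conditions (C1), (C4) and (C5) give $T\ge C\log d\ge16$. Hence $1\le\Lambda\le L$ and $L\ge\log\log d$. By (C2),
\begin{equation}\label{eq:mu}
\mu\le 6\,C^{-1/2}m^{-1}L^{-3/2}.
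\end{equation}
We will use the following comparisons throughout:
\begin{equation}\label{eq:scales}
\beta\ll\theta^2,\qquad \mu R\ll\theta^2,\qquad \mu\beta\ll\sigma_0s,\qquad \eta(\alpha^2+s^2)R^2\ll1,\qquad mPR^3\ll\Gamma .
\end{equation}
The first follows from (C4). For the second, \eqref{eq:mu} and (C7) give $\mu R/\theta^2\lesssim C^{-1/2}P^{2/3}m^{-1/3}\lesssim C^{-1/6}$. The third follows from \eqref{eq:mu}, the fourth from (C5), and the last from (C2) and (C8).

\subsection{Properties of Data Sampling}

\begin{lemma}[Concentration Event]\label{lem:event}
Let $\mathcal E$ be the event that, for all $r$ and all $k\ne l$,
\begin{gather}
\tfrac12s^2\le\|\bxi_k\|_2^2\le\tfrac32s^2,\qquad \|\w_r^{(0)}\|_2\le2\sigma_0\sqrt d,\tag{E1}\\
|\ip{\bxi_k}{\bxi_l}|\le3\sigma_ns\sqrt\Lambda,\qquad |\ip{\w_r^{(0)}}{\bxi_k}|\le2\beta,\qquad |w_{r,1}^{(0)}|\le2\sigma_0\sqrt\Lambda,\tag{E2}\\
\|\bxi_k\|_\infty\le\sigma_n\sqrt{2\log(16dNP/\delta)},\tag{E3}\\
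\max_rw_{r,1}^{(0)}\ge\sigma_0/2,\qquad \max_r\ip{\w_r^{(0)}}{\bxi_k}\ge\sigma_0s/4.\tag{E4}
\end{gather}
Then $\Pr[\mathcal E]\ge1-\delta$.
\end{lemma}

\begin{proof}
We use $\Pr[|\mathcal N(0,1)|\ge u]\le2e^{-u^2/2}$ for $u>0$, and $\Pr[|\chi^2_n-n|\ge un]\le2e^{-nu^2/8}$ for $0<u<1$ \citep[Chapter 2]{wainwright}. Taking $u=1/4$ shows that (E1) fails with probability at most $2(NP+m)e^{-(d-2)/128}\le\delta/8$.

Condition on one $\bxi_k$ that satisfies (E1). The two inner products in (E2) are then centered Gaussians with variances at most $\frac32\sigma_n^2s^2$ and $\frac32\sigma_0^2s^2$. So the three bounds in (E2) add at most $2N^2P^2e^{-3\Lambda}$, $2NmPe^{-\Lambda}$ and $2me^{-2\Lambda}$ to the failure probability. Each of these is at most $\delta/8$. A union bound over coordinates gives $\delta/8$ for (E3).

Finally, a centered Gaussian exceeds half its standard deviation with probability at least $0.3$. Under the same conditioning, each maximum in (E4) is over $m$ independent such trials. So (E4) adds at most $(NP+1)\,0.7^m\le\delta/8$, by (C7).
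\end{proof}

This event contains the one used by \citet{leechung}. From now on we work on $\mathcal E$.

\section{Learning Dynamics}\label{app:dyn}

\subsection{Local Dynamics}

Define the signal responses, the noise responses and the residuals by
\[
a_r=\alpha w_{r,1},\qquad z_{r,k}=\ip{\w_r}{\bxi_k},\qquad g_i=\psi(M_i)-q_i ,
\]
and put $A=\sum_ra_r^3$ and $\bar g=|\SL|^{-1}\sum_{i\in\SL}g_i$. We omit the time superscript when it is clear.

The training adversary multiplies the signal patch of sample $i$ by some $\kappa_i$ with $|\kappa_i-1|\le\epsilon/\alpha\le0.1$. Therefore
\begin{equation}\label{eq:margin}
M_i=\mathbf 1_{\{i\in\SL\}}\sum_r(\kappa_ia_r)^3+\sum_r\sum_{k:\,i(k)=i}z_{r,k}^3 .
\end{equation}
For every learnable sample the first sum has the same value $S=\min_{|\kappa-1|\le\epsilon/\alpha}\kappa^3A$. Note that $S\le A$, and that $S$ is a nondecreasing function of $A$.

Next we change coordinates so that each patch receives only its own gradient. Let $E_{kl}=\ip{\bxi_k}{\bxi_l}/\|\bxi_l\|_2^2$ for $k\ne l$, and $E_{kk}=0$. By (E1) and (E2), the absolute row sums of $E$ are at most $\mu\ll1$. So we may define $h_r=(I+E)^{-1}z_r$ for each filter. Writing $\|\cdot\|$ for the largest absolute entry over all $r$ and $k$, we have
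\begin{equation}\label{eq:zh}
\|z-h\|\le\mu\|h\|.
\end{equation}
By (E2), \eqref{eq:zh} and (C4), the initial values satisfy
\begin{equation}\label{eq:init}
\|h^{(0)}\|\le2.1\beta,\qquad \sum_r|a_r^{(0)}|^3\ll1 .
\end{equation}

\begin{lemma}[Update Rules]\label{lem:update}
Let $\lambda_k=3\eta\|\bxi_k\|_2^2/N\in[1.5\lambda,4.5\lambda]$. One step of AT or AD acts by
\begin{equation}\label{eq:update}
a_r\mapsto a_r+\Bigl(\frac{3\eta\alpha^2}{N}\sum_{i\in\SL}\kappa_i^3g_i\Bigr)a_r^2,
\qquad
h_{r,k}\mapsto h_{r,k}+\lambda_k\,g_{i(k)}\,z_{r,k}^2 .
\end{equation}
Moreover, the component $\w_r^\perp=\w_r-w_{r,1}\e_1$ satisfies
\begin{equation}\label{eq:perp}
\w_r^{\perp(t)}=\w_r^{\perp(0)}+\sum_k\bigl(h_{r,k}^{(t)}-h_{r,k}^{(0)}\bigr)\bxi_k/\|\bxi_k\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The loss of sample $i$ has derivative $-g_i$ in $M_i$. Differentiating \eqref{eq:margin} gives the rule for $a_r$, and shows that $\w_r^\perp$ increases by $\sum_lu_l\bxi_l/\|\bxi_l\|_2^2$, where $u_l=\lambda_lg_{i(l)}z_{r,l}^2$. Hence $z_r$ increases by $(I+E)u$, and $h_r$ increases by $u$.
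\end{proof}

\subsection{The Gradient Budget}

\begin{lemma}[Gradient Budget]\label{lem:budget}
Let $t\le T$. Suppose that all samples are confident, or that $\|h^{(\tau)}\|\le3\beta$ for all $\tau\le t$. Then the following hold at every time $\tau\le t$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $a_r^{(0)}\le a_r\le R$ and $-3\beta\le h_{r,k}\le R$ for all $r,k$.
\item In \eqref{eq:margin}, the negative noise terms sum to at least $-\theta^3/8$, and all negative terms sum to at least $-1$.
\item Confident samples have $\frac12\psi(M_i)\le g_i\le\psi(M_i)$. In particular, the next step decreases no $a_r$, and no $h_{r,k}$ of a confident sample.
\item If $|z_{r,k}|\le\theta$ for all $r$ and all $k\in\KL$, then $g_i\asymp\bar g\asymp\psi(S)$ for all $i\in\SL$.
\end{enumerate}
Furthermore,
\begin{equation}\label{eq:budget}
\sum_{\tau\le t}\bar g^{(\tau)}\le\frac{4T_*}{(CL)^3},
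\qquad\text{and hence}\qquad
\lambda\beta^2\sum_{\tau\le t}\bar g^{(\tau)}\ll\beta .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: (a) implies (b), (c) and (d).}
By \eqref{eq:zh} and \eqref{eq:scales}, $z_{r,k}\ge-3\beta-\mu R\ge-\theta^2/2$. A margin has at most $mP=\theta^{-3}$ noise terms, which together with \eqref{eq:init} gives (b). Next, $|M_i|\lesssim mPR^3\ll\Gamma$, so $\psi(M_i)\ge\frac12e^{-|M_i|}\ge2e^{-\Gamma}$, which gives (c). Under the hypothesis of (d), $|M_i-S|\le1$ on $\SL$. Since $\log\psi$ is $1$-Lipschitz, (d) follows from (c).

\textbf{Step 2: Induction for (a).}
At time $0$, (a) follows from \eqref{eq:init}. Assume it up to a time $\tau<t$. Coordinates of non-confident samples satisfy (a) by hypothesis. Let $x$ be any other coordinate. It is either some $a_r$, driven by the learnable samples, or some $h_{r,k}$, driven by the sample $i(k)$.

By \eqref{eq:update}, (c) and $\eta(\alpha^2+s^2)R^2\ll1$, each step up to time $\tau+1$ raises $x$ by an amount between $0$ and $\max_i\psi(M_i)\le1$, where $i$ ranges over the driving samples. Once $x\ge R/2$, each of their margins contains a term of size at least $(0.45R)^3\ge5L$. Then $M_i\ge L$ by (b), and the increment is at most $e^{-L}\le1/T$. As $x^{(0)}<R/2$, we get
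\[
x^{(0)}\le x^{(\tau+1)}\le R/2+1+T\cdot T^{-1}\le R .
\]

\textbf{Step 3: The budget.}
By (E4), some filter has $a_r^{(0)}\ge\alpha\sigma_0/2$. Let $c_\tau$ be the coefficient of $a_r^2$ in \eqref{eq:update}. Then $c_\tau\ge\eta\alpha^2|\SL|\,\bar g^{(\tau)}/N\ge0$, and $c_\tau a_r^{(\tau)}\lesssim\eta\alpha^2R\ll1$. Lemma~\ref{lem:recip} and (C3) give
\[
\sum_{\tau\le t}\bar g^{(\tau)}\le\frac{4N}{\eta\sigma_0\alpha^3|\SL|}\le\frac{4T_*}{(CL)^3}.
\]
The second form of \eqref{eq:budget} follows because $\lambda\beta T_*=\sqrt\Lambda\le L$.
\end{proof}

\subsection{Noise Stability and Signal Learning}

\begin{lemma}[Noise Stability]\label{lem:stable}
Suppose that one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $\SU=\emptyset$;
\item the teacher is Good and $T\le T_{\max}$;
\item all samples are confident and $A^{(T)}\le1$.
\end{enumerate}
Then $\|h^{(t)}\|\le3\beta$ and $\|z^{(t)}\|\le3.1\beta$ for all $t\le T$.
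\end{lemma}

\begin{proof}
The bound on $z$ follows from the bound on $h$ by \eqref{eq:zh}. Both hold at time $0$. Assume them up to a time $t<T$. Then Lemma~\ref{lem:budget} applies, including (d), since $3.1\beta\le\theta$. So every learnable sample has $0\le g_i\lesssim\bar g$ up to time $t$.

In case (iii), the unlearnable samples satisfy the same bound. Indeed, Lemma~\ref{lem:budget} then applies up to time $T$, so $A$ is nondecreasing and $S\le A\le1$. Thus (d) gives $\bar g\gtrsim1\ge g_i\ge0$.

For all these samples, \eqref{eq:update} and \eqref{eq:budget} give
\[
|h_{r,k}^{(t+1)}-h_{r,k}^{(0)}|\lesssim\lambda\beta^2\sum_{\tau\le t}\bar g^{(\tau)}\ll\beta .
\]
Only the unlearnable samples in case (ii) remain. They have $|g_i|=|\psi(M_i)-\frac12|\le|M_i|/4\le mP(3.1\beta)^3/4$, so
\[
|h_{r,k}^{(t+1)}-h_{r,k}^{(0)}|\le T_{\max}\cdot4.5\lambda\cdot\frac{mP(3.1\beta)^5}{4}=\frac{4.5\cdot3.1^5}{4000}\,\beta<\frac\beta2 .
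\]
With \eqref{eq:init}, this gives $\|h^{(t+1)}\|\le3\beta$.
\end{proof}

\begin{lemma}[Signal Learning]\label{lem:signal}
Suppose that all samples are confident, or that the teacher is Good and $T\le T_{\max}$. Then Lemma~\ref{lem:budget} applies with $t=T$, and $A^{(T)}>1$.
\end{lemma}

\begin{proof}
The first claim is immediate, using Lemma~\ref{lem:stable}(ii) for the Good Teacher. Suppose that $A^{(T)}\le1$. Then $S\le A\le1$ at all times, and case (ii) or (iii) of Lemma~\ref{lem:stable} gives $\|z\|\le\theta$ at all times. By Lemma~\ref{lem:budget}(d), $\bar g\gtrsim1$ at every step. Now \eqref{eq:budget} gives $T\ll T_*$, contrary to (C1).
\end{proof}

\subsection{Noise Growth on Unlearnable Samples}

\begin{lemma}[Noise Memorization]\label{lem:memo}
Suppose that all samples are confident and $\SU\ne\emptyset$. Then there are $r$ and $k\in\KU$ with $z_{r,k}^{(T)}\ge0.9\,\theta$ and $M_{i(k)}^{(T)}\ge\theta^3/2$.
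\end{lemma}

\begin{proof}
Lemma~\ref{lem:budget} applies with $t=T$. Let $H=\max_{r,\,k\in\KU}h_{r,k}$. It is nondecreasing in time. By (E4), \eqref{eq:zh}, \eqref{eq:init} and \eqref{eq:scales},
\[
H^{(0)}\ge\sigma_0s/4-2.1\mu\beta\ge\sigma_0s/5\gg\mu\beta .
\]
It suffices to show that $H^{(T)}>\theta$. The maximizing coordinate then has $z_{r,k}\ge\theta-\mu R\ge0.9\,\theta$, and Lemma~\ref{lem:budget}(b) gives $M_{i(k)}\ge(0.9^3-\frac18)\theta^3\ge\theta^3/2$.

Suppose instead that $H^{(T)}\le\theta$. Then at all times every $i\in\SU$ has $M_i\le mP(\theta+\mu R)^3\le8$, and so $g_i\gtrsim1$. We show by induction that
\begin{equation}\label{eq:inv}
h_{r,k}\le3\beta+\mu H\qquad\text{for all $r$ and all $k\in\KL$}.
\end{equation}
This holds at time $0$. At any time $\tau<T$ at which it holds, $\|h\|\le3\beta+H$, so $\|z-h\|\le\mu(3\beta+H)\le H/2$. The coordinate that attains $H$ therefore has $z_{r,k}\ge H/2$, and \eqref{eq:update} gives
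\begin{equation}\label{eq:grow}
H^{(\tau+1)}\ge H^{(\tau)}+c\lambda\,(H^{(\tau)})^2
\end{equation}
for an absolute constant $c\in(0,1)$. At the same time, every $k\in\KL$ has $|z_{r,k}|\le4\beta+2\mu H\le\theta$, so $g_{i(k)}\lesssim\min\{\bar g,1\}$ by Lemma~\ref{lem:budget}(d). Using \eqref{eq:grow},
\[
h_{r,k}^{(\tau+1)}-h_{r,k}^{(\tau)}
\lesssim\lambda\beta^2\bar g^{(\tau)}+\lambda\mu^2(H^{(\tau)})^2
\lesssim\lambda\beta^2\bar g^{(\tau)}+\mu^2\bigl(H^{(\tau+1)}-H^{(\tau)}\bigr).
\]
If \eqref{eq:inv} holds up to a time $t<T$, we may sum this over $\tau\le t$. By \eqref{eq:budget} and $\mu\ll1$, the total increase of $h_{r,k}$ is at most $\beta/2+\mu H^{(t+1)}$. With \eqref{eq:init}, this proves \eqref{eq:inv} at time $t+1$.

Hence \eqref{eq:grow} holds for all $\tau<T$. Since $c\lambda H\le1$, Lemma~\ref{lem:recip} gives $c\lambda T\le10/(\sigma_0s)$. That is, $T\le10T_*/c$, contrary to (C1).
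\end{proof}

\section{The Dichotomy of Adversarial Training and Distillation}\label{app:dich}

\subsection{Robust Test Error}

Call a learnable test sample \emph{typical} if every entry of its noise patches is at most $\epsilon/2$ in absolute value. By (C6), $\epsilon/\sigma_n\ge C\log(dP)$, and so
\begin{equation}\label{eq:typical}
\Pr[\text{the test sample is not typical}]\le2Pd\,e^{-\epsilon^2/(8\sigma_n^2)}\le d^{-\log d}.
\end{equation}

\begin{lemma}[Typical Test Samples]\label{lem:test}
Let $(\X,y)$ be typical, and let $f=f_{\mathbf W^{(T)}}$.
\begin{enumerate}
\item In cases \textup{(i)} and \textup{(ii)} of Lemma~\ref{lem:stable}, $yf(\X+\Delta)>0$ whenever $\|\Delta\|_\infty\le\epsilon$.
\item In the setting of Lemma~\ref{lem:memo}, $yf(\X+\Delta)<0$ for some $\Delta$ with $\|\Delta\|_\infty\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
All quantities are taken at time $T$.

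\textbf{Part 1.} By \eqref{eq:perp}, (E1) and Lemma~\ref{lem:stable},
\[
\|\w_r^\perp\|_2\le2\sigma_0\sqrt d+NP\cdot6\beta\cdot\sqrt2/s=(2+\sqrt2\mu)\,\sigma_0\sqrt d .
\]
Thus $\|\w_r\|_1\le|a_r|/\alpha+3\sigma_0d$. Each patch of $y(\X+\Delta)$ differs from its noiseless value, which is $\alpha\e_1$ or $0$, by a vector $\mathbf v$ with $\|\mathbf v\|_\infty\le2\epsilon$. Put $b_r=\max\{|a_r|,1/m\}$. By (C6),
\[
|\ip{\w_r}{\mathbf v}|\le2\epsilon\|\w_r\|_1\le8b_r/C .
\]
Since $f$ is odd and $P\le C$, expanding the cubes gives
\[
|yf(\X+\Delta)-A|\lesssim(C^{-1}+PC^{-3})\sum_rb_r^3\ll\sum_rb_r^3 .
\]
By Lemma~\ref{lem:signal}, $A>1$ and $a_r\ge a_r^{(0)}$. Hence $\sum_rb_r^3\le A+2\sum_r|a_r^{(0)}|^3+1\le3A$, and the margin is positive.

\textbf{Part 2.} Lemma~\ref{lem:memo} provides $i\in\SU$ with $M_i\ge1/(2mP)$. Let $\nu=\epsilon/(2\max_k\|\bxi_k\|_\infty)$. By (E3) and (C6), together with $T\ge16$ and $d\ge m$, we have $\nu\ge Cm\sqrt{PL}/3$.

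Leave the signal patch of $\X$ unchanged, and replace its $P-1$ noise patches by the $P-1$ vectors $-y\nu\bxi_k$ with $i(k)=i$. The old and the new entries are at most $\epsilon/2$ in absolute value, so this perturbation is admissible. Since $M_i$ consists of noise terms only, and $A\le mR^3=64mL$, the new margin is
\[
A-\nu^3M_i\le64mL-\frac{\nu^3}{2mP}<0.\qedhere
\]
\end{proof}

\subsection{Proof of the Dichotomy Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:at} and~\ref{thm:ad}]
In every case Lemma~\ref{lem:signal} gives $\sum_r(\alpha w_{r,1}^{(T)})^3>1$, so some filter has $w_{r,1}^{(T)}\ge\alpha^{-1}m^{-1/3}$. For AT with $\SU=\emptyset$, and for the Good Teacher, \eqref{eq:good} follows from Lemma~\ref{lem:stable}, part 1 of Lemma~\ref{lem:test} and \eqref{eq:typical}. For AT or the Bad Teacher with $\SU\ne\emptyset$, all samples are confident. Then \eqref{eq:bad} follows from Lemma~\ref{lem:memo}, part 2 of Lemma~\ref{lem:test} and \eqref{eq:typical}.
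\end{proof}

\subsection{Training Loss}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
By Lemma~\ref{lem:signal}, Lemma~\ref{lem:budget} applies with $t=T$. All margins are therefore at least $-1$, and the unlearnable samples contribute $O(|\SU|/N)$.

For $i\in\SL$, the quantity $S+\sum_r\sum_{k:\,i(k)=i}h_{r,k}^3$ is nondecreasing in time. By \eqref{eq:zh} and \eqref{eq:mu}, it differs from $M_i$ by $\lesssim mP\mu R^3\lesssim\sqrt{C/L}$. This difference is at most $1$ for large $d$, because $L\ge\log\log d$. So for every $\tau\le T$ we have $M_i^{(T)}\ge M_i^{(\tau)}-2$, and
\[
\ell(M_i^{(T)})\le e^{2-M_i^{(\tau)}}\lesssim\psi(M_i^{(\tau)})\le2g_i^{(\tau)} .
\]
Averaging over $\tau$ and over $i\in\SL$ gives $O(L^{-3})$, by \eqref{eq:budget} and (C1).

Finally, the sparse regime has $N\ge m\log d$ and $|\SU|\le\log d$. Hence $|\SU|/N\le1/m$, and $m\ge\log N\ge\log\log d$ by (C7).
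\end{proof}

\end{document}
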